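# Out-of-Distribution Detection That Is Never Worse Than Guessing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum entropy coding flags a batch as out-of-distribution when a fitted model compresses it better than the default distribution $P$ does. We ask when such a detector is at least as good as random guessing against every alternative. For a single statistic, this holds only for histograms with equally likely cells. The Gaussian detector with predictive coding can fail completely: its AUROC tends to zero against alternatives arbitrarily close to $P$.

Our main positive result concerns nested equiprobable partitions. A batch from any alternative can be coupled with a batch from $P$ so that its counts majorize those of the default batch at all resolutions at once. This extends the Cohen–Sackrowitz theorem from one partition to infinitely many. It gives a weighted coder with AUROC above $1/2$ for every alternative, dimension and batch size of at least two. Nesting cannot be dropped: for batches of two, nested histograms are the only order-independent detectors of any kind that are never worse than guessing at any threshold.

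## I. Introduction

Let $P$ be a known atomless distribution on $\mathbb R^n$. A batch $x^M=(x_1,\dots,x_M)$ is drawn IID either from $P$ or from an unknown alternative $Q\ll P$. A detector computes a score $S(x^M)$ and declares the batch out-of-distribution (OOD) when $S>\tau$. Its false alarm and detection probabilities are $P_{FA}=P^M(S>\tau)$ and $P_D=Q^M(S>\tau)$. If $S_P$ and $S_Q$ are independent scores under the two hypotheses, the area under the ROC curve is

$$\mathrm{AUROC}_M(Q)=\Pr(S_Q>S_P)+\tfrac12\Pr(S_Q=S_P).$$

Random guessing has $P_D=P_{FA}$. We call a detector *unbiased* at batch size $M$ if $P_D\ge P_{FA}$ for every $\tau$ and every $Q$. This implies $\mathrm{AUROC}_M(Q)\ge1/2$.

Abolfazli, Zaeri Amirani, Høst-Madsen, Zhang and Bratincsak [1] build scores by attaching a maximum entropy coder to each of several statistics and weighting the coders. In their experiments the typicality test [2] has an AUROC as low as $0.315$, while their detector never falls below $1/2$. They attribute the difference to the fitting of an alternative distribution. This raises the question of which maximum entropy detectors are guaranteed to be no worse than guessing.

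Fitting an alternative turns out not to be enough. What matters is the algebraic structure of the statistics.

- For one statistic, the guarantee holds exactly for equiprobable histograms (Theorem 2 and Corollary 7).
- With predictive coding, the AUROC can tend to zero. This happens for the Gaussian detector of [1] (Theorem 4 and Corollary 12).
- Every weighting of nested equiprobable histograms is unbiased at every batch size (Theorem 5 and Corollary 6).
- A weighting of regular histograms is unbiased at every batch size exactly when its bin numbers form a divisibility chain. The detector of [1], which uses all bin numbers, is biased for every $M\ge2$ (Corollaries 9 and 11).

### A. Related Work

With one observation, no detector beats guessing against all alternatives [3]. For batches, the closest work concerns one partition into equally likely cells. Mann and Wald [4] proved local unbiasedness of Pearson's test. Cohen and Sackrowitz [5] proved unbiasedness of the Pearson, likelihood ratio and related tests. The extension to all Schur-convex scores follows from Rinott's theorem on multinomial expectations [6]; see also [7]. Bias is known for unequal cells [8] and for the Kolmogorov–Smirnov and Cramér–von Mises tests [9], [10].

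The one-partition theorem does not cover adaptive chi-square tests [11], Pólya tree Bayes factors [12], or the weighted coder of [1]. These combine several resolutions, and coarse counts are not symmetric functions of fine counts. To our knowledge, neither the multiresolution theorem nor the characterizations below have appeared before.

Two tools are essentially known. Lemma 1 is the weighted chi-square limit of a misspecified likelihood ratio [13]. Lemma 3 is a multivariate, in-probability version of a result of Grünwald and de Rooij [14]. Section II-C uses hypergraph Lagrangians, which originate with Motzkin and Straus [15].

## II. Methodology

Consider statistics $T_j:\mathbb R^n\to\mathbb R^{k_j}$, $j=1,\dots,J$. As recommended in [1], we take $P$ to belong to each maximum entropy family. The $j$th family then has densities

$$\frac{dP_\lambda}{dP}=\exp\big(\lambda^\top T_j-A_j(\lambda)\big).$$

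We assume that $A_j$ is finite near $0$. After an affine change, $E_PT_j=0$ and $E_PT_jT_j^\top=I$. Logarithms are natural.

Let $R_j$ be the ratio of the $j$th coding density to $P^M$. The two-part code of [1] spends $\frac{k_j}2\ln M$ nats on the parameter, so

$$R_j=M^{-k_j/2}\exp\big(MA_j^*(\bar T_j)\big).$$

Here $\bar T_j$ is the batch mean and $A_j^*(t)=\sup_\lambda(\lambda^\top t-A_j(\lambda))$. With weights $w_j>0$, the score is

$$S=\sum_j w_jR_j. \tag{1}$$

Until Section II-B, we assume $k:=k_1<k_j$ for all $j>1$. Let $V\subset L^1(P)$ be the span of $1$ and the components of all the statistics. We call a statistic a *histogram* if $1$ and its components span the functions that are constant on the cells of a finite partition.

**Lemma 1.** Suppose $E_QT_j=0$ and $E_Q|T_j|^2<\infty$ for all $j$, and put $\Sigma=E_QT_1T_1^\top$. Then

$$\mathrm{AUROC}_M(Q)\to E\,G(\omega^\top\Sigma\omega),$$

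where $\omega$ is uniform on the unit sphere of $\mathbb R^k$ and $G$ is the CDF of the ratio of two independent $\chi_k^2$ variables.

*Proof.* Near zero, $A_j^*(t)=|t|^2/2+O(|t|^3)$. By the central limit theorem, each $MA_j^*(\bar T_j)$ is bounded in probability, so the first term dominates (1). Hence $2\ln(M^{k/2}S/w_1)$ converges in law to $\rho\,\omega^\top\Sigma\omega$, where $\rho\sim\chi_k^2$ is independent of $\omega$.

Under $P$ the limit is a $\chi^2_k$ variable $\rho'$. Its law is continuous, so the AUROC converges to $\Pr(\rho'/\rho<\omega^\top\Sigma\omega)$. ∎

**Theorem 2.** For the score (1) with two-part codes, the following are equivalent.

1. $\liminf_M\mathrm{AUROC}_M(Q)\ge1/2$ for every $Q$ with bounded $dQ/dP$.
2. Every product of two components of $T_1$ belongs to $V$.

For a single statistic, condition 2 holds exactly when it is a histogram.

If condition 2 fails, there are counterexamples to condition 1 with $\|dQ/dP-1\|_\infty$ arbitrarily small. If $|T_1|^2\notin V$, then for any prescribed limiting false alarm probability $\alpha\in(0,1)$ they can also be chosen with $\lim P_D<\alpha$.

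*Proof.* Assume condition 2. If some $E_QT_j\ne0$, a small $\lambda$ satisfies $\lambda^\top E_QT_j>A_j(\lambda)$. Then $S\to\infty$ under $Q$ and $S\to0$ under $P$, in probability, so the AUROC tends to $1$. Otherwise $Q$ and $P$ have the same expectations on $V$. Thus $\Sigma=I$, and the limit is $G(1)=1/2$.

Now suppose some product lies outside $V$. By Hahn–Banach, there is a bounded $h$ with

$$E_P[hv]=0\quad(v\in V),\qquad H:=E_P[hT_1T_1^\top]\ne0.$$

Choose its sign so that $\operatorname{tr}H\le0$, and put $dQ=(1+\epsilon h)\,dP$ for small $\epsilon>0$. Lemma 1 applies with $\Sigma=I+\epsilon H$. The bounded variable $U=\omega^\top H\omega$ has $EU=\operatorname{tr}H/k\le0$ and $EU^2>0$.

The density $G'(u)$ is proportional to $u^{k/2-1}(1+u)^{-k}$. Therefore $G''(1)=-G'(1)$, and

$$\lim_M\mathrm{AUROC}_M(Q)=\frac12+G'(1)\Big(\epsilon\,EU-\frac{\epsilon^2}2EU^2\Big)+O(\epsilon^3).$$

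This is below $1/2$ for small $\epsilon$.

If $|T_1|^2\notin V$, we can choose $\operatorname{tr}H<0$. Let $c$ be the upper $\alpha$-quantile of $\chi_k^2$, and $f_k$ its density. The limiting detection probability is

$$\Pr\big(\rho(1+\epsilon U)>c\big)=\alpha+\epsilon\,c f_k(c)\,EU+O(\epsilon^2),$$

which is below $\alpha$ for small $\epsilon$.

Finally let $J=1$. Condition 2 then says that $V$ is an algebra, which is true for a histogram. Conversely, every element of a finite-dimensional algebra satisfies a polynomial equation. So $T_1$ takes finitely many values almost surely. The indicators of these values are polynomials in $T_1$, hence lie in $V$, and they span it. ∎

### A. Coding

The implementation in [1] uses predictive coding. Each sample is coded with the maximum likelihood estimate $\hat\lambda_i$ from the preceding $i$ samples:

$$\ln R=\sum_{i=0}^{M-1}\big[\hat\lambda_i^\top T(x_{i+1})-A(\hat\lambda_i)\big].$$

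When the estimate does not exist, and for a fixed number of initial samples, any fixed positive coding density may be used.

**Lemma 3.** If $E_QT=0$ and $E_Q|T|^4<\infty$, then $\ln R/\ln M\to-\frac12E_Q|T|^2$ in probability under $Q$.

*Proof.* Let $t_i$ be the mean of $T$ over the first $i$ samples. For a small fixed $\delta$, the estimate exists when $|t_i|\le\delta$, and then $\hat\lambda_i=t_i+O(|t_i|^2)$. Put $\tilde\lambda_i=\hat\lambda_i$ on this event and $\tilde\lambda_i=0$ otherwise. Since $t_i\to0$ almost surely, using $\tilde\lambda_i$ changes only finitely many terms.

The sum $\sum_i\tilde\lambda_i^\top T(x_{i+1})$ is a martingale with variance $O(\sum_iE|t_i|^2)=O(\ln M)$. Also,

$$A(\tilde\lambda_i)=\tfrac12|t_i|^2+O(|t_i|^3),\qquad \sum_iE|t_i|^3<\infty.$$

We have $E|t_i|^2=E_Q|T|^2/i$, and for $i\le l$,

$$\operatorname{Cov}(|t_i|^2,|t_l|^2)=\frac{i^2}{l^2}\operatorname{Var}|t_i|^2=O(l^{-2}).$$

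Thus $\sum_{i<M}|t_i|^2$ has mean $E_Q|T|^2\ln M+O(1)$ and variance $O(\ln M)$. Chebyshev's inequality finishes the proof. ∎

**Theorem 4.** Suppose $|T_1|^2\notin V$ and the coders in (1) are predictive. There are alternatives with $\|dQ/dP-1\|_\infty$ arbitrarily small for which $\mathrm{AUROC}_M(Q)\to0$. This remains true for data-dependent weights in $[0,1]$, provided $w_1$ is bounded away from zero.

*Proof.* Choose a bounded $h$ orthogonal to $V$ with $E_P[h|T_1|^2]>0$, and put $dQ=(1+\epsilon h)\,dP$. For small $\epsilon>0$,

$$d:=\min_jE_Q|T_j|^2>k.$$

By Lemma 3, $\ln S/\ln M$ is at most $-d/2+o(1)$ under $Q$ and at least $-k/2-o(1)$ under $P$, in probability. ∎

### B. Histogram

Theorem 2 singles out histograms, but one histogram cannot see deviations inside its cells. We now show that infinitely many can be combined without losing unbiasedness.

A *tower* is a finite or infinite sequence of finite partitions $\mathcal A_1,\mathcal A_2,\dots$ in which each refines the previous one and has cells of equal $P$-probability. Let $N_j$ be the vector of batch counts on $\mathcal A_j$.

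For vectors with the same sum, write $u\succeq v$ if $u$ *majorizes* $v$. This means that, for every $r$, the $r$ largest entries of $u$ sum to at least as much as the $r$ largest entries of $v$.

**Theorem 5.** Fix a tower, any distribution $Q$, and any $M$. The counts $(N_j)$ under $Q$ and $(N_j')$ under $P$ can be coupled so that, almost surely,

$$N_j\succeq N_j'\quad\text{for all }j.$$

The same holds with $P$ replaced by the distribution $Q_l$ that agrees with $Q$ on $\mathcal A_l$ and is proportional to $P$ inside each of its cells.

*Proof.* Call $F(N_1,\dots,N_K)$ *monotone* if it is nondecreasing under $\succeq$ in each argument. We define $F$ on all tuples of nonnegative integer vectors with the right lengths and sum $M$, whether or not they come from one batch. A monotone function is unchanged when the entries of an argument are permuted. We prove

$$E_QF\ge E_PF\quad\text{for every monotone }F \tag{2}$$

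by induction on $K$, simultaneously for all spaces, towers, batch sizes and $Q$. For $K=0$, $F$ is constant. For $K\ge1$, we may take the sample space to be the finite set $\mathcal A_K$, with $P$ uniform.

To *flatten* a set $C$ is to replace $Q(\cdot\mid C)$ by $P(\cdot\mid C)$, leaving $Q$ unchanged outside $C$. Let $C$ be a union of cells of $\mathcal A_1$. Condition on which samples fall in $C$ and on the values of all the others. Flattening does not change the law of this information.

Under the conditioning, the samples in $C$ are IID from $Q(\cdot\mid C)$. Moreover, $F$ is a monotone function of their counts, because $u\succeq v$ implies $(u,w)\succeq(v,w)$. To show that flattening $C$ cannot increase $E_QF$, it therefore suffices to prove (2) inside $C$.

*Step 1: one cell.* If $C$ is a cell of $\mathcal A_1$, the first count is fixed. The other partitions form a tower of depth $K-1$ in $C$, so the induction hypothesis applies. We may thus assume that $Q$ is uniform inside every cell of $\mathcal A_1$.

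*Step 2: two cells.* Let $C=C_1\cup C_2$, with conditional masses $q$ and $1-q$. Work inside $C$. Let $n_1,n_2$ be the two counts and $D=|n_1-n_2|$. The likelihood ratio is $(2q)^{n_1}(2-2q)^{n_2}$.

All cells at a given level have the same number of children. Hence some bijection of $C$ exchanges $C_1$ with $C_2$ and maps cells to cells. It preserves $P$ and permutes each count vector. Consequently, every monotone $F'$ satisfies

$$E_QF'=E_P[\Lambda(D)F'],\qquad
\Lambda(D)=\tfrac12\big[(2q)^{n_1}(2-2q)^{n_2}+(2q)^{n_2}(2-2q)^{n_1}\big]. \tag{3}$$

The function $\Lambda$ is nondecreasing. For $0<q<1$ it is proportional to $\cosh\big(\frac D2\ln\frac q{1-q}\big)$, and the endpoints follow by continuity. It has mean one, so there is a least possible value $d$ of $D$ with $\Lambda(d)\ge1$.

Write $F=F(D,\mathbf N)$, where $\mathbf N=(N_2,\dots,N_K)$. This is nondecreasing in $D$. Therefore, pointwise,

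$$(\Lambda(D)-1)\big(F(D,\mathbf N)-F(d,\mathbf N)\big)\ge0.$$

Take expectations and apply (3) to both $F$ and $F(d,\cdot)$:

$$E_QF-E_PF\ \ge\ E_QF(d,\mathbf N)-E_PF(d,\mathbf N).$$

The right side involves only $\mathcal A_2,\dots,\mathcal A_K$. These form a tower of depth $K-1$ on $C_1\cup C_2$, so the right side is nonnegative by induction.

*Step 3: all cells.* The distributions that are uniform inside the cells of $\mathcal A_1$ form a compact set. Among the minimizers of $E_QF$ on this set, choose one with the least $\sum_{C\in\mathcal A_1}Q(C)^2$. If two cells had different masses, flattening their union would contradict this choice, by Step 2. So $P$ is a minimizer, and (2) follows.

Flattening the cells of $\mathcal A_l$ one at a time, and applying (2) inside each, also gives $E_QF\ge E_{Q_l}F$.

Strassen's theorem [16] says that, on a finite preordered set, these inequalities for all monotone $F$ yield an ordered coupling. For an infinite tower, take such couplings for each $K$ and extend them to the full count sequences. The sequences lie in a compact product of finite sets. A weak limit point of the couplings satisfies every constraint $N_j\succeq N_j'$. ∎

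The assertion about $Q_l$ means that adding fine structure to an alternative can never hide a coarse deviation from a monotone detector.

By a *histogram coder* we mean a ratio

$$R=c\prod_C g(N_C),\qquad c>0,\quad E_PR\le1,$$

where $N_C$ is the count in cell $C$ and $g$ is strictly log-convex. Examples are the type code described in [1], with $g(N)=N!$, the Krichevsky–Trofimov code, with $g(N)=\Gamma(N+\frac12)$, and normalized maximum likelihood, with $g(N)=N^N$. Such an $R$ increases under majorization, strictly unless the two vectors are permutations of each other [7].

**Corollary 6.** Let $R_j$ be histogram coders on a tower, with $w_j>0$ and $\sum_jw_j\le1$. Both the weighted score $\sum_jw_jR_j$ and the selection score $\sup_jw_jR_j$ are unbiased for every $M$. If $M\ge2$ and $Q$ differs from $P$ on some cell, the weighted score has $\mathrm{AUROC}_M(Q)>1/2$.

*Proof.* The coupling gives $S_Q\ge S_P$, which proves unbiasedness.

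For strictness, the expected number of ordered pairs sharing a cell of $\mathcal A_j$ is $M(M-1)\sum_CQ(C)^2$. At some level this exceeds its value under $P$. The sorted counts at that level therefore differ with positive probability. Since $S_P$ is finite almost surely, $S_Q>S_P$ with positive probability.

Put $\psi(s)=\Pr(S_P<s)+\frac12\Pr(S_P=s)$. For $s'>s$,

$$\psi(s')-\psi(s)\ge\tfrac12\Pr(s\le S_P<s').$$

For almost every $s$ under the law of $S_P$, this is positive for all $s'>s$. Hence $\mathrm{AUROC}_M(Q)=E\psi(S_Q)>E\psi(S_P)=1/2$. ∎

Theorem 5 also proves unbiasedness of any test that rejects when one of the Pearson statistics on a tower exceeds its own threshold. With dyadic bin numbers, this is the usual form of the adaptive minimax test [11].

**Corollary 7.** For a single statistic with the two-part code, the following are equivalent.

1. The AUROC is at least $1/2$ for all $Q$ and $M$.
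2. The detector is unbiased for all $M$.
3. The statistic is a histogram with equally likely cells.

*Proof.* Statement 3 implies 2 by the one-partition case of Theorem 5, and 2 implies 1. If 1 holds, Theorem 2 shows that the statistic is a histogram. At $M=1$ its score on a cell $C$ is $1/P(C)$. Unless all cells are equally likely, conditioning $P$ on a largest cell gives an AUROC below $1/2$. ∎

### C. Necessity of Nesting

We now allow arbitrary *symmetric* scores, meaning those that do not depend on the order of the batch. We identify the atomless space $(\mathbb R^n,P)$, up to null sets, with $[0,1)$ under Lebesgue measure.

**Theorem 8.** A symmetric score is unbiased at $M=2$ if and only if every rejection region of positive probability is, up to a null set,

$$\bigcup_{i=1}^m C_i\times C_i$$

for some partition into equally likely cells. The partitions for different thresholds are nested. In particular, the only possible false alarm probabilities are $0$ and $1/m$, $m=1,2,\dots$.

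*Proof.* Sufficiency follows from $\sum_iQ(C_i)^2\ge1/m$.

For necessity, let $B$ be a rejection region of probability $\alpha>0$. Let $K$ be the integral operator with kernel $\kappa=1_B$. Applying unbiasedness to $dQ=(1+\epsilon h)\,dP$, with $h$ bounded and of mean zero, gives

$$2\epsilon\langle K1,h\rangle+\epsilon^2\langle Kh,h\rangle\ge0$$

for small $\epsilon$ of either sign. Hence the sections $B_x=\{y:(x,y)\in B\}$ satisfy

$$P(B_x)=\alpha\quad\text{for almost every }x, \tag{4}$$

and $K$ is positive semidefinite.

Average $\kappa$ over dyadic squares. The resulting step kernels are positive semidefinite, bounded by $1$, and converge to $\kappa$ almost everywhere. Test them with coefficients $(1,-1,1)$ at points $(x,y,z)$ and pass to the limit. For almost every triple,

$$3-2\kappa(x,y)-2\kappa(y,z)+2\kappa(x,z)\ge0.$$

Thus $\kappa(x,y)=\kappa(y,z)=1$ forces $\kappa(x,z)=1$.

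For almost every pair, it follows that $B_x$ and $B_y$ agree up to a null set when $(x,y)\in B$, and are disjoint up to a null set otherwise. By (4),

$$\|1_{B_x}-1_{B_y}\|_1=2\alpha\big(1-\kappa(x,y)\big)\quad\text{almost everywhere}.$$

So distinct points in the support of the law of $x\mapsto1_{B_x}$ are at distance $2\alpha$. Since $L^1$ is separable, this support is countable. Its fibers $C_i$ satisfy $B=\bigcup_iC_i\times C_i$ almost everywhere, and (4) gives $P(C_i)=\alpha$. The partitions are nested because the rejection regions are. ∎

For the next result, a *Pólya tree* of depth $K$ on a binary tower splits the mass of each level-$(j-1)$ cell by an independent $\mathrm{Beta}(a_j,a_j)$ variable, for $j=1,\dots,K$. Inside the finest cells it is proportional to $P$.

**Corollary 9.**

1. Let $P$ be uniform on $[0,1)$ and $\mathcal M\subset\{2,3,\dots\}$. Weight histogram coders with $m$ equal bins, $m\in\mathcal M$, using positive summable weights. The detector is unbiased for all $M$ if and only if $\mathcal M$ is a chain under divisibility.
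2. The Pólya tree Bayes factor against $P$ is unbiased for all $M$ if and only if $a_j\le2a_{j+1}$ for all $j<K$.

*Proof.* 1. A divisibility chain gives a tower, so Corollary 6 applies.

Conversely, suppose $m<l$ belong to $\mathcal M$ and $m\nmid l$. At $M=2$,

$$S(x,y)=c+\sum_{j\in\mathcal M}v_j1_{E_j}(x,y),$$

where $E_j$ is the event of sharing a $j$-bin, $v_j>0$, and $\sum_jv_j/j<\infty$. With $a=c+\sum_{j<l}v_j$,

$$(S-a)_+\le\sum_{j\ge l}v_j1_{E_j}. \tag{5}$$

The integral of the right side over $y$ does not depend on $x$.

If $x<l^{-2}$, sharing a $j$-bin with $j\ge l$ puts both points in $[0,1/(l-1))$. They then share every bin with a smaller index, so (5) is an equality. If $x$ lies in the $l$-bin containing $1/m$, then (5) is strict for a set of $y$ of positive measure.

Thus $\int(S(x,y)-a)_+\,dy$ is not almost everywhere constant. This contradicts (4), integrated over thresholds $\tau\ge a$.

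2. Write $(a)_N$ for the rising factorial. Up to a constant, the Bayes factor is $\prod_j\prod_{C\in\mathcal A_j}g_j(N_C)$, where

$$g_j(N)=\frac{(a_j)_N}{(2a_{j+1})_N}\quad(j<K),\qquad g_K(N)=(a_K)_N.$$

The stated inequalities make every $g_j$ log-convex, so Theorem 5 applies.

If $a_j>2a_{j+1}$, then $g_j(2)g_j(0)<g_j(1)^2$. Some rejection region at $M=2$ then contains the pairs first separated at level $j$, but not those first separated at level $j+1$. This region is not transitive, contrary to Theorem 8. ∎

For larger batches, the possible false alarm probabilities are governed by extremal hypergraph theory. The *Lagrangian* of a finite $M$-uniform hypergraph $H$ is

$$\lambda(H)=\max_q\ M!\sum_{e\in H}\prod_{i\in e}q_i,$$

where $q$ ranges over probability vectors on the vertices. Let $\mathcal L_M$ be the set of these numbers. Let $\mathcal U_M$ be the set of values $P^M(A)$, over symmetric acceptance regions $A$ satisfying $Q^M(A)\le P^M(A)$ for all $Q\ll P$.

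**Theorem 10.** For $M\ge2$, we have $\mathcal L_M\subset\mathcal U_M\subset\overline{\mathcal L_M}$. In particular, $\mathcal U_M$ contains no point of $(0,M!/M^M)$.

*Proof.* Given $H$, partition the space into cells whose probabilities form a maximizing vector $q$. Accept when the $M$ samples occupy the cells of an edge. This proves the first inclusion.

For the second, let $A$ be as in the definition. Draw $y_1,y_2,\dots$ IID from $P$. Let $H_N$ consist of the $M$-subsets of $\{y_1,\dots,y_N\}$ that lie in $A$. Using uniform $q$, the strong law for U-statistics gives

$$\liminf_N\lambda(H_N)\ge P^M(A).$$

Almost surely, every edge is a Lebesgue density point of $A$. Given a maximizing $q$ for $H_N$, let $Q_\delta$ spread mass $q_i$ uniformly over $(y_i-\delta,y_i+\delta)$. Then

$$\lambda(H_N)\le\liminf_{\delta\to0}Q_\delta^M(A)\le P^M(A).$$

So $\lambda(H_N)\to P^M(A)$. Finally, a hypergraph with an edge has Lagrangian at least $M!/M^M$. ∎

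The closure $\overline{\mathcal L_M}$ is the set of Turán densities of possibly infinite families of $M$-uniform hypergraphs [17], [18]. The values $1/m$ in Theorem 8 correspond to the Motzkin–Straus theorem [15]. The gap in Theorem 10 corresponds to a theorem of Erdős [19].

**Corollary 11.** For every $M\ge2$, every symmetric score with a continuous law under $P$ is biased. So is the weighted histogram detector with all bin numbers $m\ge2$.

*Proof.* The first claim follows from the gap in Theorem 10.

For the second, the score is minimal exactly on the set $A$ of batches whose counts differ by at most one, for every $m$. This set contains a neighborhood of the batch $x_i=(i-u)/M$, where $u\in(0,1)$ is irrational. Indeed, the counts are balanced and locally constant for $m\le M$, and spacings above $1/(M+1)$ prevent shared bins for $m>M$.

On $A$, each of the $M$ equal bins holds one point, an event of probability $M!/M^M$. A part of this event of positive probability lies outside $A$, since two points close to $1/M$ on opposite sides share an $(M+1)$-bin. Thus $0<P^M(A)<M!/M^M$, and Theorem 10 applies. ∎

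For $M=2$, this threshold has $P_{FA}=5/9$, while the uniform distribution on the two outer thirds gives $P_D=1/2$. Bias at $M=2$ also occurs at arbitrarily small false alarm probabilities. To see this, take $m=l-1$ in the proof of Corollary 9 and note that $P^2(S>a)\le2/l$.

## III. Transformations

Suppose, as in [1], that an invertible map sends $P$ to $\mathcal N(0,I)$ in a latent space. Apply the normal CDF to each latent coordinate and interleave the binary digits of the results. The first $j$ digits define a partition into $2^j$ equally likely cells.

These partitions form a tower, and their cell probabilities determine the distribution. By Corollary 6, the weighted coder on this tower is unbiased and satisfies

$$\mathrm{AUROC}_M(Q)>\tfrac12\qquad\text{for every }Q\ne P,\ M\ge2,\ n\ge1.$$

If the map is inexact and in-distribution data have latent law $P'$, the same comparison gives $P_D\ge P_{FA}-d_{TV}(P'^M,\mathcal N(0,I)^M)$.

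## IV. Multivariate Gaussian Default Model

Let $P=\mathcal N(0,I)$. In this section, $x_a$ denotes the $a$th coordinate of one sample. The covariance selection model of a graph with edge set $E$ has statistics $(x_a^2-1)/\sqrt2$ for $1\le a\le n$, and $x_ax_b$ for $\{a,b\}\in E$. The full detector of [1] adds a Gamma coder for $(r^2,\ln r^2)$, where $r=|x|$.

**Corollary 12.**

1. Weight all covariance selection models with two-part codes. Against the uniform distribution on $[-\sqrt3,\sqrt3]^n$, the limiting AUROC is at most $(40/49)^{n/2}$.
2. Weight the same models with predictive codes. The AUROC tends to zero against IID coordinates with mean zero, variance one, fourth moment above three and finite eighth moment. Standardized Laplace and logistic coordinates are examples.
3. Let $n\ge3$. Use predictive codes for the Gamma model and for any data-dependent collection of graphs, with weights as in Theorem 4. The AUROC tends to zero against some alternatives with $\|dQ/dP-1\|_\infty$ arbitrarily small.

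*Proof.* In parts 1 and 2 the empty graph is the smallest model, and every statistic has mean zero under $Q$.

For the cube, $\operatorname{Var}(x_a^2)=4/5$, so $\Sigma=\frac25I$. By Lemma 1, with independent $\rho,\rho'\sim\chi_n^2$, the limit is

$$\Pr\big(\rho'<\tfrac25\rho\big)\le E\exp\Big(\tfrac38\big(\tfrac25\rho-\rho'\big)\Big)=(40/49)^{n/2}.$$

In part 2, every graph has $E_Q|T|^2=n(E_Qx_1^4-1)/2+|E|>n$. Under $P$, the empty graph gives $n$. Lemma 3 separates the two scores as in Theorem 4.

In part 3, the Gamma statistic is the smallest. The space $V$ is spanned by $1$, the products $x_ax_b$, and $\ln r^2$. Its elements grow at most like $r^2$, whereas $|T_1|^2$ grows like $r^4$. So $|T_1|^2\notin V$, and Theorem 4 applies. ∎

## V. Conclusion, Limitations, and Future Work

Maximum entropy coding does not in general protect a detector from doing worse than guessing. For one statistic, only equiprobable histograms give that protection. Nested histograms retain it under arbitrary weighting, so restricting the histogram detector of [1] to powers of two makes it unbiased at every batch size.

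The Gaussian counterexamples are large-batch results for alternatives that match the fitted moments. They do not conflict with the measurements in [1]. The positive result requires known cell probabilities, and its margin above $1/2$ may be small in high dimension.

We have classified all unbiased symmetric scores only for $M=2$. By Theorem 10, even finding the possible false alarm probabilities of unbiased tests for $M\ge3$ would determine the set of hypergraph Turán densities. A more accessible question is whether every non-nested weighting of regular histograms is biased at each fixed $M\ge3$.
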